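# Parameter Neighborhoods in Supervised Learning with Entangled States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of entangled training samples on trainability has been analyzed in Frobenius-norm balls of the unitary group and simulated in Euclidean balls of circuit parameters. We ask which operators a ball of parameters actually produces. For a randomly initialized circuit whose blocks form approximate 2-designs, we show that a parameter ball of radius $R$ is mapped onto a geodesic Frobenius ball of radius $\kappa R$, where $\kappa$ is explicit. The error in operator norm is at most $R$ times a polylogarithmic factor when the blocks are short. This holds at every depth, and the error is optimal up to that factor. We then determine the parameter distance to zero loss, including its leading constant. For $p$ Pauli rotations in dimension $d$ and a random target, it is $\pi\sqrt{2dr/p}$ for Schmidt rank $r=o(d)$ and $2\pi d/\sqrt{3p}$ for full Schmidt rank. These formulas hold once $p$ exceeds the necessary number of parameters, which is of order $dr$, by a polylogarithmic factor. The results apply to a standard nearest-neighbor ansatz in which every gate is trained.

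## 1 Introduction

A basic task in quantum machine learning is to reproduce an unknown unitary operator from examples of its action. A Parameterized Quantum Circuit (PQC) is adjusted until its outputs agree with those of the target. Entangling the inputs with a reference system reduces the number of examples needed, and one sample of full Schmidt rank determines the target up to a phase [2].

Mandl, Barzen, Bechtold, Leymann and Stiliadou [1] studied what this gain costs during training. They consider the distance from the starting point to a global minimum, and the best improvement of the loss within a given distance. Their theorems measure distance by the Frobenius norm on the unitary group, and show that maximal entanglement can make both quantities exponentially worse. Their simulations measure distance between parameter vectors. They note that no relation between the two distances is established. They also observe that the nearest minimum continues to move closer as layers are added, after the expressivity has saturated.

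In this work, we determine the image of a parameter ball. For circuits that randomize second moments, it is a geodesic Frobenius ball up to a small error in operator norm, and the architecture enters the radius through a single scale factor. This remains true when the circuit has far fewer parameters than the unitary group has dimensions. Since the operator norm controls every fidelity loss, one statement covers all targets and all training samples. We derive from it, and from the Jacobian estimate behind it, asymptotically exact formulas for both quantities simulated in [1].

Section 2 fixes the setting and Section 3 states the problem. Section 4 contains the main results, which Section 5 evaluates for random targets. Sections 6 and 7 discuss the results and related work, and Section 8 concludes. The proofs are in the appendices.

## 2 Background

We consider $n$ qubits and write $d=2^n$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The space of traceless Hermitian matrices is $\mathfrak h$, with inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$. The letter $C$ denotes universal constants.

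### 2.1 Training Samples and Loss

A training sample $|\alpha\rangle\in\mathcal H_X\otimes\mathcal H_R$ has a reduced state $\rho=\sum_i c_i|x_i\rangle\langle x_i|$ on $\mathcal H_X$, where $c_1\ge c_2\ge\dots$. Its Schmidt rank $r$ is the rank of $\rho$. We write $\psi$ for a separable sample and $\Phi$ for a maximally entangled one. For a target $U$, the loss of a hypothesis $W$ is

$$L_{U,\alpha}(W)=1-|\operatorname{Tr}(\rho\,U^\dagger W)|^2 .$$

A change in fidelity is bounded by the trace distance of the output states, and hence by the distance of the output vectors. Therefore

$$|L_{U,\alpha}(W)-L_{U,\alpha}(W')|\le\|W-W'\|_\infty. \tag{1}$$

### 2.2 Balls of Operators

The *geodesic Frobenius ball* around a unitary $V_0$ is

$$\mathcal B(s)=\{V_0e^{-iX}: X\in\mathfrak h,\ \|X\|_F\le s\}.$$

It consists of the endpoints of all paths in $V_0\,SU(d)$ that start at $V_0$ and have Frobenius length at most $s$. Modulo global phases, this path distance lies between the metric $d_F'$ of [1] and $\frac\pi2d_F'$.

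### 2.3 Parameterized Quantum Circuits

We consider circuits

$$V(\theta)=g_p(\theta_p)\cdots g_1(\theta_1),\qquad g_j(t)=C_je^{-ith_j},$$

with unitary $C_j$ and fixed nonzero generators $h_j\in\mathfrak h$ satisfying $\|h_j\|_\infty\le1$. The starting point $\theta_0$ is random, and the $C_j$ may be random too. We assume that the initial gates $g_j=g_j(\theta_{0,j})$ are independent. Put $V_0=V(\theta_0)$, and define the *scale factor* $\kappa$ by

$$\kappa^2=\sum_{j=1}^p\kappa_j^2,\qquad \kappa_j^2=\frac{\|h_j\|_F^2}{d^2-1}.$$

For Pauli rotations, $h_j$ is half a Pauli string, and $\kappa\sim\frac12\sqrt{p/d}$.

We call the PQC *$\tau$-mixing* if, for every $\tau<j\le p$, the block $B=g_{j-1}\cdots g_{j-\tau}$ satisfies

$$\Big|\mathbb E\,\langle B^\dagger h_jB,G\rangle^2-\kappa_j^2\|G\|_F^2\Big|\le\frac{\|G\|_1^2}{p}\qquad\text{for all }G\in\mathfrak h. \tag{2}$$

The left side vanishes for Haar-random $B$. Thus (2) holds if each block is a $1/p$-approximate 2-design in diamond norm.

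Let $V_j(\theta)$ be the product of the first $j$ gates for $j\ge1$. Set $H_1(\theta)=h_1$ and $H_j(\theta)=V_{j-1}(\theta)^\dagger h_jV_{j-1}(\theta)$ for $j\ge2$. The Jacobian $J_\theta:\mathbb R^p\to\mathfrak h$ and its adjoint are

$$J_\theta x=\sum_jx_jH_j(\theta),\qquad J_\theta^*G=\big(\langle H_j(\theta),G\rangle\big)_{j\le p}.$$

Along a path of parameters, $\dot V=-iV\,J_\theta\dot\theta$.

## 3 Motivation and Problem Statement

Let $B(R)=\{\theta:\|\theta-\theta_0\|_2\le R\}$. The simulations in [1] estimate the improvement and the distance to zero loss,

$$\Lambda_\alpha(R)=L_{U,\alpha}(V_0)-\min_{\theta\in B(R)}L_{U,\alpha}(V(\theta)),\qquad R_\alpha=\inf\{\|\theta-\theta_0\|_2:L_{U,\alpha}(V(\theta))=0\}.$$

Their counterparts on the unitary group are

$$\Lambda^{\rm id}_\alpha(s)=L_{U,\alpha}(V_0)-\min_{W\in\mathcal B(s)}L_{U,\alpha}(W),\qquad \Delta_\alpha=\min\{s:\mathcal B(s)\text{ contains a zero of }L_{U,\alpha}\}.$$

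The first pair depends on the circuit only through $V_0$ and the sets $V(B(R))$. We therefore ask: **what is the shape of $V(B(R))$?**

There are two reasons to doubt that it is a ball. First, it has dimension at most $p$, while a Frobenius ball has dimension $d^2-1$. Second, displacing each angle by $R/\sqrt p$ could, by the triangle inequality, move the operator by as much as $\sqrt p\,R$. Indeed, we need radii at which an output state can be turned into an orthogonal one, so the circuit cannot be replaced by its linearization at $\theta_0$.

## 4 Optimizing over Circuit Parameters

Throughout, the PQC is $\tau$-mixing, and

$$\Xi=C\sqrt\tau\,\ln^3(dp)$$

for a sufficiently large universal constant $C$. The results rest on an estimate for the Jacobian that is uniform over a parameter ball.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-1/(dp)$ on which the following holds. For all $R\le1/(4\Xi)$, all $\theta\in B(R)$ and all $G\in\mathfrak h$,*

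$$\Big|\,\|J_\theta^*G\|_2-\kappa\|G\|_F\Big|\le4\Xi R\,\kappa\|G\|_F+2\Xi\|G\|_1 .$$

This is proved in Appendices A and B. The event $\mathcal E$ involves neither the target nor the sample.

### 4.1 Image of a Parameter Ball

**Theorem 1.** *On $\mathcal E$, for every $R\ge0$, the Hausdorff distance in operator norm between $V(B(R))$ and $\mathcal B(\kappa R)$ is at most $30\,\Xi R$. Consequently, for every target and every sample,*

$$\big|\Lambda_\alpha(R)-\Lambda_\alpha^{\rm id}(\kappa R)\big|\le30\,\Xi R .$$

The proof is in Appendix C. Each operator of the Frobenius ball is thus approximately realized within the parameter ball, and no choice of parameters in the ball goes substantially farther. The radius $\kappa R$ grows as $\sqrt p$, whereas the error grows only logarithmically in $p$.

The error is optimal up to the factor $\Xi$. Suppose that $\|h_j\|_\infty\le\frac12$ for all $j$, that the first gate is a Pauli rotation, and that $p\le(d^2-1)/4$. Changing the first angle by $R\le1$ produces an operator at Frobenius distance $2\sqrt d\sin(R/4)$ from $V_0$. Its operator-norm distance from $\mathcal B(\kappa R)$ is therefore at least

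$$2\sin(R/4)-\kappa R/\sqrt d\ \ge\ R/5 .$$

### 4.2 Distance to Zero Loss

For a sample of given Schmidt rank, the approximation can be replaced by exact attainment.

**Theorem 2.** *Suppose that $\varepsilon:=40\,\Xi\sqrt r/\kappa\le\frac12$. On $\mathcal E$, for every target and every sample of Schmidt rank $r$, the PQC attains zero loss, and*

$$\frac{\Delta_\alpha}{(1+\varepsilon)\kappa}\le R_\alpha\le\frac{\Delta_\alpha}{(1-\varepsilon)\kappa}.$$

*Moreover, $\Delta_\alpha\le\pi\sqrt{2r}$.*

The proof is in Appendix C. For Pauli rotations, the hypothesis holds when $p\ge C\,\Xi^2dr$. This is necessary up to a factor of order $\Xi^2$. The restrictions of unitaries to the support of $\rho$, modulo phase, form a manifold of dimension $2dr-r^2-1\ge dr-1$. A circuit with fewer parameters covers a null set of it, and so attains zero loss for almost no target.

## 5 Evaluation for Random Targets

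### 5.1 A Mixing Ansatz

The *$CR_X$-entanglement* ansatz of [1] is Circuit 4 of [3]. Each of its $l$ layers applies $R_X$ and $R_Z$ to every qubit of a chain, followed by a controlled $R_X$ gate on every neighboring pair. We draw all initial angles independently and uniformly from a full period $[0,4\pi)$.

**Lemma 2.** *For $n\ge2$, this ansatz is $\tau$-mixing with $\tau\le Cn\ln(dp)$, and*

$$\kappa^2=\frac{l(5n-1)\,d}{8(d^2-1)}.$$

The proof is in Appendix E. For this ansatz, $\varepsilon\to0$ in Theorem 2 whenever $p/(n^8dr)\to\infty$.

### 5.2 Distance and Improvement

We use two profile functions. The first depends on the Schmidt coefficients:

$$\Gamma_c(s)=\max\Big\{\sum_ic_i\sin\phi_i:\ \phi_i\in[0,\tfrac\pi2],\ 2\sum_i\phi_i^2\le s^2\Big\}.$$

For the second, given $\lambda>0$ and $\omega\in(0,\pi)$, let $y_\lambda(\omega)$ be the unique solution in $(0,\pi)$ of Kepler's equation $y+\lambda\sin y=\omega$. Define $A(\sigma)$ for $0<\sigma<\pi/\sqrt3$ parametrically by

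$$\sigma^2=\frac1\pi\int_0^\pi(\omega-y_\lambda(\omega))^2\,d\omega,\qquad A(\sigma)=\frac1\pi\int_0^\pi\cos y_\lambda(\omega)\,d\omega .$$

**Theorem 3.** *Let $n\to\infty$, with the circuit, the sample and $R$ depending on $n$. Let $U$ be Haar random and independent of the circuit and the sample. The following limits hold in probability.*

1. *If $\Xi\sqrt r/\kappa\to0$, then $\kappa R_\alpha/\sqrt r\to\pi/\sqrt2$ when $r=o(d)$, and $\kappa R_\alpha/\sqrt r\to\pi/\sqrt3$ when $r=d$.*
2. *If $\Xi R\to0$ and $\kappa R=o(\sqrt d)$, then $\sup_{R'\le R}\big|\Lambda_\alpha(R')-\Gamma_c(\kappa R')^2\big|\to0$.*
3. *If $\Xi R\to0$ and $\kappa R/\sqrt d\to\sigma\in(0,\pi/\sqrt3)$, then $\Lambda_\Phi(R)\to A(\sigma)^2$. For $\sigma^2\le\frac12$, this limit equals $\sigma^2/2$.*

The proof is in Appendix D. For Pauli rotations, the first statement reads

$$R_\alpha\sim\pi\sqrt{\frac{2dr}{p}}\quad(r=o(d)),\qquad\qquad R_\alpha\sim\frac{2\pi d}{\sqrt{3p}}\quad(r=d).$$

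Statement 2 and the case $r=o(d)$ of statement 1 only require $U$ to be a 1-design. They therefore also cover targets $U=V(\theta_{\rm target})$ with an independent uniform $\theta_{\rm target}$ in the ansatz of Lemma 2, because its first rotations depolarize every qubit. Targets of this form are used in [1].

## 6 Discussion

### 6.1 Depth and Expressivity

The results separate the two effects of adding layers. Randomization of second moments determines $\tau$, which appears only in the error terms. The distance itself is determined by $\kappa$, which continues to grow with depth. For the $CR_X$-entanglement ansatz,

$$R_\psi\sim2\pi\sqrt{\frac{d}{(5n-1)\,l}} .$$

The nearest minimum therefore keeps approaching after the expressivity has saturated, as observed in [1], and it does so at the rate $l^{-1/2}$. Depth does not remove the relative cost of entanglement. When statement 1 of Theorem 3 applies to both samples, $R_\Phi/R_\psi\sim\sqrt{2d/3}$ for every mixing ansatz.

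### 6.2 Partially Entangled Samples

The simulations in [1] compare samples at the radius $R_\psi$ where the separable sample first reaches zero loss. Since $\Gamma_c$ is 1-Lipschitz, Theorem 3 gives, whenever $\kappa/\Xi\to\infty$,

$$\Lambda_\alpha(R_\psi)=\Gamma_c(\pi/\sqrt2)^2+o(1).$$

This value depends on neither the ansatz nor its depth. For $r$ equal coefficients it is $\sin^2\!\big(\pi/(2\sqrt r)\big)$.

In general, $\frac2\pi\phi\le\sin\phi\le\phi$ places it between $\operatorname{Tr}\rho^2$ and $\frac{\pi^2}4\operatorname{Tr}\rho^2$. The ordering by entanglement entropy seen for three qubits in [1] thus does not persist for all samples. A sample with $c_1=\frac12$ and all other coefficients equal has entropy of order $n$ and limiting improvement at least $\frac14$. A sample with $n$ equal coefficients has entropy $\ln n$ and vanishing improvement.

### 6.3 Scope

The factor $\Xi$ is too large for the bounds to be informative at the three and five qubits simulated in [1]. Of the four ansatzes used there, we verify mixing for one. Circuits made only of single-qubit gates, or only of real gates, do not form unitary 2-designs at any depth. Finally, our results describe the best point in a neighborhood. They do not bound the number of optimizer steps or measurements needed to find it.

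## 7 Related Work

The quantities studied here come from Mandl et al. [1]. Their theorems treat separable and maximally entangled samples on the full unitary group, and their evidence for PQCs is numerical.

Larocca et al. [4] describe overparameterization through the rank of the quantum Fisher information. Haug and Kim [5] extend this to training sets and give the dimension count $2dr-r^2-1$. Successful training near the dimension count is observed numerically in [5, 6, 7]. These rank criteria do not determine how far away a minimum is.

The closest rigorous work is that of You, Chakrabarti and Wu [8], from whom the idea of an almost isotropic Jacobian is taken. They prove convergence of gradient flow for a single state, with $\mathrm{poly}(d)$ parameters and independent Haar unitaries between the trainable gates. The scale $\kappa^2$ also underlies the mean tangent kernel of Liu et al. [9]. Isotropy on all of $\mathfrak h$ requires $p\ge d^2-1$. The trace-norm term in Lemma 1 removes this requirement and allows every rank to be treated at its own nearly optimal depth, using only second moments.

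Mhiri et al. [10] bound the variance of the loss on patches of inverse-polynomial Euclidean radius. Theorem 1 determines its extreme values on that scale, around a random center. In quantum control, Takami, Fujisaki and Miyadera [11] describe the steering of a single state in a chaotic system as a slow Rabi rotation; see also [12]. That picture anticipates the attainability of geodesics for $r=1$.

Lemma 1 is a form of restricted isometry. For independent Pauli measurements and a fixed test matrix, such estimates are due to Liu [13], building on Guédon et al. [14]. Dependent sub-Gaussian designs are treated in [15]. Appendix A combines the sequential symmetrization and chaining of Rakhlin, Sridharan and Tewari [16] with the perceptron argument of Grove, Littlestone and Schuurmans [17]. A related mistake bound for quantum states is in [18]. The additional step in Appendix B lets the test matrix move with the parameters and bounds its motion by the estimate being proved.

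## 8 Conclusion

Near a random starting point, a mixing PQC maps Euclidean balls onto geodesic Frobenius balls, up to a nearly optimal error in operator norm. This justifies the geometry chosen in [1] and gives explicit formulas for the distance to zero loss and the local improvement. The correct size of $\Xi$ remains open. So does the shape of the image at constant radius, where changes of individual gates are no longer negligible.

## Appendix A: Concentration for Dependent Vectors

Let $\mathcal X$ be a finite-dimensional real normed space, and put $\Psi=\frac12\|\cdot\|^2$. For $\beta\ge1$, we call $\mathcal X$ *$\beta$-smooth* if $\Psi$ is differentiable and

$$\Psi(Z+Y)\le\Psi(Z)+\langle\nabla\Psi(Z),Y\rangle+\beta\Psi(Y)\qquad\text{for all }Z,Y.$$

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be random vectors in the unit ball of a $\beta$-smooth space, and let $\mu_j$ be the conditional law of $Y_j$ given $Y_1,\dots,Y_{j-1}$. For $D\in\mathcal X^*$, define $S,\bar S\ge0$ by*

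$$S(D)^2=\sum_j\langle D,Y_j\rangle^2,\qquad\bar S(D)^2=\sum_j\int\langle D,y\rangle^2\,d\mu_j(y).$$

*For $0<\zeta\le\frac12$, with probability at least $1-\zeta$,*

$$|S(D)-\bar S(D)|\le C\sqrt\beta\,\ln^{3/2}(4m/\zeta)\,\|D\|_*\qquad\text{for all }D.$$

*Proof.* By homogeneity we restrict to $\|D\|_*\le1$. All suprema can be taken over a countable dense set.

*Symmetrization.* Generate the sequence as follows. At step $j$, draw $Y_j^+$ and $Y_j^-$ independently from $\mu_j$, and then draw a fair sign $\epsilon_j$. Set $Y_j=Y_j^{\epsilon_j}$ and $Y_j'=Y_j^{-\epsilon_j}$. Conditionally on the whole sequence $(Y_j)$, the $Y_j'$ are independent with laws $\mu_j$.

Define $S'$ from the $Y'_j$ in the same way as $S$. For fixed $D$, the variable $S'^2$ has conditional mean $\bar S^2$. Its conditional variance is at most $\bar S^2$, because its summands lie in $[0,1]$. Since $|S'-\bar S|\,\bar S\le|S'^2-\bar S^2|$, the conditional mean of $(S'-\bar S)^2$ is at most $1$. Thus $|S'-\bar S|\le2$ with conditional probability at least $\frac34$. Choosing $D$ as a function of $(Y_j)$ gives

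$$\Pr\big(\sup_D|S-\bar S|>T+2\big)\le\tfrac43\Pr\big(\sup_D|S-S'|>T\big). \tag{3}$$

*Predictable approximations.* List $Y_1^+,Y_1^-,\dots,Y_m^+,Y_m^-$ as $\tilde Y_1,\dots,\tilde Y_{2m}$, and put $x_i=\langle D,\tilde Y_i\rangle$. Fix $u\in(0,1]$. A *code* is a vector $w\in\mathbb Z^{2m}$ with $\sum_i|w_i|\le\beta/u^2$. There are at most $(4m+1)^{\beta/u^2}$ codes. Each code defines

$$Z_i=\frac u\beta\sum_{i'\le i}w_{i'}\tilde Y_{i'},\qquad a_i=\langle\nabla\Psi(Z_i),\tilde Y_i\rangle,\qquad b_i=\operatorname{sgn}(a_i)\,(|a_i|-u)_+ .$$

For a fixed code, the two values $b_j^\pm$ belonging to step $j$ are determined before $\epsilon_j$ is drawn.

For every outcome and every $D$, some code satisfies $|a_i-x_i|\le u$ for all $i$. To find it, start with $Z=0$ and go through the list. At position $i$, as long as $x_i-\langle\nabla\Psi(Z),\tilde Y_i\rangle$ exceeds $u$ in absolute value, add $\pm(u/\beta)\tilde Y_i$ to $Z$, using the sign of this difference. By smoothness, each update increases $\langle D,Z\rangle-\Psi(Z)$ by at least $u^2/(2\beta)$. This quantity starts at $0$ and never exceeds $\frac12$, so there are at most $\beta/u^2$ updates. The resulting code satisfies

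$$|b_i|\le|x_i|,\qquad|b_i-x_i|\le2u. \tag{4}$$

*Chaining.* Let $K=\lceil\log_2(2m)\rceil$ and $u_k=2^{-k}$. For $1\le k\le K$, let $b^k$ satisfy (4) at scale $u_k$. Put $b^0=0$, which satisfies (4) at scale $1$. Define

$$f_j^k=(b_j^{k,+})^2-(b_j^{k,-})^2,\qquad \xi^k=f^k-f^{k-1}.$$

By (4), $|(b_i^k)^2-(b_i^{k-1})^2|\le12u_k|x_i|$, and hence $\|\xi^k\|_2\le17u_k\|x\|_2$. Also,

$$\sum_i|x_i^2-(b_i^K)^2|\le4u_K\sqrt{2m}\,\|x\|_2\le4\|x\|_2 .$$

Since $S^2-S'^2=\sum_j\epsilon_j\big((x_j^+)^2-(x_j^-)^2\big)$, it follows that

$$|S^2-S'^2|\le4\|x\|_2+\sum_{k=1}^K\Big|\sum_j\epsilon_j\xi_j^k\Big|. \tag{5}$$

For a fixed pair of codes, $\xi^k$ is predictable. For predictable $\xi$, the partial sums define a supermartingale $\exp\big(t\sum\epsilon_j\xi_j-\frac{t^2}2\sum\xi_j^2\big)$. Thus, for fixed $a,z>0$,

$$\Pr\Big(\Big|\sum_j\epsilon_j\xi_j\Big|>a\sqrt{2z}\ \text{ and }\ \|\xi\|_2\le a\Big)\le2e^{-z}.$$

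Apply this to every $k$, every pair of codes at scales $u_k$ and $u_{k-1}$, and every $\nu\in\{1,\dots,2m\}$, with

$$a=17u_k\nu,\qquad z=z_k=2\beta\,4^k\ln(4m+1)+\ln(8mK/\zeta).$$

The total failure probability is at most $\zeta/2$. Outside the failure event, take $\nu=\max(1,\lceil\|x\|_2\rceil)$ in (5). For every $D$, this gives

$$|S^2-S'^2|\le T'(\|x\|_2+1),\qquad T'=4+17\sum_ku_k\sqrt{2z_k}\le C\sqrt\beta\ln^{3/2}(4m/\zeta).$$

Now $\|x\|_2^2=S^2+S'^2$. If $\|x\|_2\ge1$, dividing by $S+S'\ge\|x\|_2$ gives $|S-S'|\le2T'$. Otherwise $|S-S'|\le1$. The lemma follows from (3). ∎

## Appendix B: The Jacobian in a Parameter Ball

Write $H_j=H_j(\theta_0)$. For matrices $G_1,\dots,G_p$, define their 2-variation $v$ by

$$v^2=\max_{j_0<j_1<\dots<j_k}\ \sum_{i=1}^k\|G_{j_i}-G_{j_{i-1}}\|_1^2 .$$

**Lemma 4.** *With probability at least $1-1/(dp)$, every sequence $G_1,\dots,G_p$ of unitarily equivalent elements of $\mathfrak h$ satisfies*

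$$\Big|\Big(\sum_j\langle H_j,G_j\rangle^2\Big)^{1/2}-\kappa\|G_1\|_F\Big|\le\Xi\,(\|G_1\|_1+v).$$

*Proof.* We encode the sequence as one linear functional, using the dyadic decomposition from the Rademacher–Menshov inequality.

Let $K=\lceil\log_2p\rceil$. For $0\le k\le K$, let $\pi_k(j)=1+2^k\lfloor(j-1)/2^k\rfloor$ be the first index of the dyadic block of length $2^k$ that contains $j$. Let $\mathcal X$ consist of the families $Z=(Z_{k,a})$ of Hermitian matrices, where $a$ ranges over the values of $\pi_k$. Its norm is given by

$$\|Z\|^2=\sum_{k,a}\|Z_{k,a}\|_q^2,$$

with the Schatten norm of exponent $q=2n$. For $q\ge2$, the inequality of Ball, Carlen and Lieb [19] gives

$$\|X+Y\|_q^2+\|X-Y\|_q^2\le2\|X\|_q^2+2(q-1)\|Y\|_q^2 .$$

Hence the differentiable function $t\mapsto\Psi(Z+tY)-(q-1)t^2\Psi(Y)$ is concave, and $\mathcal X$ is $(q-1)$-smooth.

Let $Y_j\in\mathcal X$ have the entry $H_j$ at the $K+1$ positions $(k,\pi_k(j))$, and zero elsewhere. Since $d^{1/q}=\sqrt2$, we have $\|Y_j\|^2\le2(K+1)$. Define

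$$D_{K,1}=G_1,\qquad D_{k,a}=G_a-G_{\pi_{k+1}(a)}\quad(k<K).$$

Telescoping gives $\langle D,Y_j\rangle=\langle H_j,G_j\rangle$. At each level $k<K$, the nonzero entries of $D$ are increments over disjoint intervals. The dual of the Schatten $q$-norm is at most the trace norm, so

$$\|D\|_*^2\le\|G_1\|_1^2+Kv^2 .$$

Split the indices into residue classes $I$ modulo $\tau$. Apply Lemma 3 to the rescaled vectors of each nonempty class, with $\zeta=1/(dp^2)$. With probability at least $1-1/(dp)$, all classes and all sequences satisfy

$$|S_I(D)-\bar S_I(D)|\le C\ln^3(dp)\,(\|G_1\|_1+v).$$

It remains to evaluate $\bar S_I$. For $j>\tau$, the earlier vectors in the class of $j$ depend only on $g_1,\dots,g_{j-\tau-1}$. These gates are independent of the block in (2). Conditioning on them and using unitary invariance of the norms shows that, almost surely and for all $G\in\mathfrak h$, the second moment of $\langle H_j,G\rangle$ under $\mu_j$ is within $\|G\|_1^2/p$ of $\kappa_j^2\|G\|_F^2$. For the single index $j\le\tau$ in the class, both numbers lie in $[0,\|G\|_1^2]$.

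All $G_j$ have the same norms. With $\kappa_I^2=\sum_{j\in I}\kappa_j^2$, we obtain

$$\big|\bar S_I^2-\kappa_I^2\|G_1\|_F^2\big|\le2\|G_1\|_1^2,\qquad\text{so}\qquad\big|\bar S_I-\kappa_I\|G_1\|_F\big|\le\sqrt2\,\|G_1\|_1 .$$

The triangle inequality in $\ell_2$, over at most $\tau$ classes, finishes the proof. ∎

*Proof of Lemma 1.* Let $\mathcal E$ be the event of Lemma 4. Define

$$N(G)=\kappa\|G\|_F+\Xi\|G\|_1,\qquad M=\max_{\theta\in B(R),\ 0\ne G\in\mathfrak h}\frac{\|J_\theta^*G\|_2}{N(G)} .$$

The number $M$ is finite by compactness.

Fix $G\in\mathfrak h$ and $\theta=\theta_0+\delta\in B(R)$. Induction on $j$ gives

$$V_j(\theta_0)^\dagger V_j(\theta)=e^{-i\delta_jH_j}\cdots e^{-i\delta_1H_1}.$$

Therefore $\langle H_j(\theta),G\rangle=\langle H_j,G_j\rangle$, where

$$G_1=G,\qquad G_{j+1}=e^{-i\delta_jH_j}G_je^{i\delta_jH_j}.$$

We bound the 2-variation of this sequence in terms of $M$. For $a<b$, let $\delta'$ agree with $\delta$ on the indices $a,\dots,b-1$ and vanish elsewhere. Put

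$$T_t=V_0^\dagger V(\theta_0+t\delta'),\qquad A_t=J_{\theta_0+t\delta'}\,\delta',\qquad0\le t\le1 .$$

Then $G_b=T_1G_aT_1^\dagger$ and $\dot T_t=-iT_tA_t$. It follows that

$$\|G_b-G_a\|_1\le\int_0^1\|[A_t,G_a]\|_1\,dt .$$

Let $O$ be Hermitian with $\|O\|_\infty\le1$. The matrix $i[G_a,O]$ lies in $\mathfrak h$, and $N(i[G_a,O])\le2N(G)$. Since $\theta_0+t\delta'\in B(R)$,

$$\langle O,i[A_t,G_a]\rangle=\langle A_t,i[G_a,O]\rangle\le\|\delta'\|_2\,\big\|J^*_{\theta_0+t\delta'}\,i[G_a,O]\big\|_2\le2MN(G)\,\|\delta'\|_2 .$$

Maximizing over $O$ gives $\|G_b-G_a\|_1\le2MN(G)\|\delta'\|_2$. Summing squares over disjoint intervals gives $v\le2RMN(G)$. By Lemma 4,

$$\big|\|J_\theta^*G\|_2-\kappa\|G\|_F\big|\le\Xi\|G\|_1+2\Xi RM\,N(G). \tag{6}$$

Taking the maximum over $\theta$ and $G$ yields $M\le1+2\Xi RM$. Since $\Xi R\le\frac14$, we get $M\le2$. Substituting this into (6), and using $4\Xi R\le1$ once more, proves the lemma. ∎

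## Appendix C: Reachable Operators and Zero Loss

We use two elementary facts.

First, suppose that unitary paths with the same starting point satisfy $\dot V=-iVA_t$ and $\dot W=-iWX_t$. Differentiating $VW^\dagger$ gives

$$\|V(1)-W(1)\|_\infty\le\int_0^1\|A_t-X_t\|_\infty\,dt. \tag{7}$$

Second, every element of $\mathcal B(s)$ can be written as $V_0e^{-iX}$ with $X\in\mathfrak h$, $\|X\|_F\le s$ and $\|X\|_\infty\le2\pi$. To see this, choose $X$ of minimal Frobenius norm. If two eigenvalues differed by more than $2\pi$, moving $2\pi$ from the larger to the smaller would reduce that norm without changing the trace or the exponential. Since $X$ is traceless, the bound follows.

*Proof of Theorem 1.* Any two unitaries are within distance $2$, so we may assume $0<\eta:=4\Xi R\le1$. Let $\mathsf B_2$ be the unit ball of $\mathbb R^p$. Let $\mathsf B_F$ and $\mathsf B_\infty$ be the unit balls of $\mathfrak h$ in the Frobenius and operator norms.

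The support function of $J_\theta\mathsf B_2$ is $\|J_\theta^*G\|_2$. That of $\mathsf B_\infty$ is at least $\frac12\|G\|_1$, as one sees from the traceless part of $\frac12\operatorname{sgn}G$. Lemma 1 therefore gives, for all $\theta\in B(R)$,

$$J_\theta\mathsf B_2\subseteq(1+\eta)\kappa\,\mathsf B_F+4\Xi\,\mathsf B_\infty,\qquad(1-\eta)\kappa\,\mathsf B_F\subseteq J_\theta\mathsf B_2+4\Xi\,\mathsf B_\infty. \tag{8}$$

*The image lies near the Frobenius ball.* Let $\|\delta\|_2\le R$ and $A_t=J_{\theta_0+t\delta}\,\delta$. Subtract from $A_t$ its Frobenius-nearest point in $4\Xi R\,\mathsf B_\infty$, and call the result $X_t$. It is continuous in $t$, and $\|X_t\|_F\le(1+\eta)\kappa R$ by (8).

The solution of $\dot W=-iWX_t$ with $W(0)=V_0$ thus ends in $\mathcal B((1+\eta)\kappa R)$. By (7), its endpoint is within $4\Xi R$ of $V(\theta_0+\delta)$. Write $W(1)=V_0e^{-iX}$ as in the second fact. Replacing $X$ by $X/(1+\eta)$ moves this operator into $\mathcal B(\kappa R)$ and changes it by at most $2\pi\eta$. The total error is at most $(4+8\pi)\Xi R<30\,\Xi R$.

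*The Frobenius ball lies near the image.* Let $X\in\mathfrak h$ satisfy $\|X\|_F\le\kappa R$ and $\|X\|_\infty\le2\pi$. By (8), for every $\theta\in B(R)$ there is a vector $x(\theta)$ with

$$\|x(\theta)\|_2\le R,\qquad\|J_\theta x(\theta)-X\|_\infty\le4\Xi R+2\pi\eta .$$

Starting at $\theta_0$, take $m$ straight steps $\theta\mapsto\theta+x(\theta)/m$, each of duration $1/m$. This path stays in $B(R)$. By (7) and uniform continuity of $J_\theta$, its endpoint is mapped to within $(4+8\pi)\Xi R+o(1)$ of $V_0e^{-iX}$ as $m\to\infty$. For large $m$, this is less than $30\,\Xi R$.

The statement about improvements follows from (1). ∎

*Proof of Theorem 2.* Let $P$ project onto the support of $\rho$, and let $P^\perp=I-P$. The loss of $V_0W$ vanishes exactly when $WP$ equals $V_0^\dagger UP$ up to a phase. Define

$$\mathcal K=\{W\in SU(d):WP\in U(1)\,P\},\qquad\mathcal M=SU(d)/\mathcal K .$$

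The points of $\mathcal M$ are the isometries $WP$ modulo phase. Give $\mathcal M$ the quotient of the Frobenius metric. Then $\Delta_\alpha$ is the distance in $\mathcal M$ from $P$ to $V_0^\dagger UP$.

Some unitary carries $P$ to $V_0^\dagger UP$ and acts as the identity outside a subspace of dimension at most $2r$. Its principal logarithm has Frobenius norm at most $\pi\sqrt{2r}$. Removing the trace only changes a global phase and does not increase the norm. Hence $\Delta_\alpha\le\pi\sqrt{2r}$.

In $\mathfrak h$, the orthogonal complement of the generators of $\mathcal K$ is

$$\mathfrak m=\{G\in\mathfrak h:\operatorname{Tr}(PG)=0,\ P^\perp GP^\perp=0\}.$$

Let $\Pi$ be the orthogonal projection onto $\mathfrak m$. A path with $\dot W=-iWX$ has speed $\|\Pi X\|_F$ in $\mathcal M$. Each $G\in\mathfrak m$ equals $PG+P^\perp GP$. It therefore has rank at most $2r$, and $\|G\|_1\le\sqrt{2r}\,\|G\|_F$.

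Take $R=2\pi\sqrt{2r}/\kappa$. Then $\Xi R\le\varepsilon/4$, and

$$4\Xi R+2\Xi\sqrt{2r}/\kappa=(8\pi+2)\sqrt2\;\Xi\sqrt r/\kappa\le\varepsilon .$$

By Lemma 1, for all $\theta\in B(R)$ and $G\in\mathfrak m$,

$$(1-\varepsilon)\kappa\|G\|_F\le\|J_\theta^*G\|_2\le(1+\varepsilon)\kappa\|G\|_F .$$

The differential of the map $F(\theta)=V_0^\dagger V(\theta)P\in\mathcal M$ is isometrically identified with $\Pi J_\theta$. Throughout $B(R)$ it is thus surjective, with all nonzero singular values between $(1-\varepsilon)\kappa$ and $(1+\varepsilon)\kappa$.

Take a shortest geodesic from $P$ to $V_0^\dagger UP$, parameterized by $[0,1]$. Lift it from $\theta_0$ using the pseudoinverse of the differential. While the lift is in $B(R)$, its speed is at most $\Delta_\alpha/((1-\varepsilon)\kappa)\le R$. It therefore exists up to time $1$ and ends at a zero of the loss. This proves the upper bound and shows that $R_\alpha\le R$.

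The segment from $\theta_0$ to a nearest zero then lies in $B(R)$. Its image under $F$ has length at most $(1+\varepsilon)\kappa R_\alpha$ and at least $\Delta_\alpha$. This proves the lower bound. ∎

## Appendix D: Random Targets

*Proof of Theorem 3.* The operator $Q=U^\dagger V_0$ is Haar distributed. For fixed $B$ and a fixed projector $P$ of rank $k$,

$$\mathbb E\,QPQ^\dagger=\frac kdI,\qquad\mathbb E|\operatorname{Tr}(BQ)|^2=\frac{\|B\|_F^2}d. \tag{9}$$

These identities hold for any 1-design. In particular, the initial loss tends to $1$. By Theorems 1 and 2, it suffices to evaluate $\Delta_\alpha$ and

$$a(s)=\max_{\|X\|_F\le s}|\operatorname{Tr}(\rho\,Qe^{-iX})| .$$

Here $X$ may range over all Hermitian matrices, since its trace only contributes a phase.

We use the following geometric fact. In the Frobenius metric, the geodesic distance between two projectors of equal rank is $(2\sum_i\phi_i^2)^{1/2}$, where the $\phi_i$ are their principal angles [20]. Since $\|[X,P]\|_F\le\|X\|_F$, the principal angles between $P$ and $e^{-iX}Pe^{iX}$ satisfy

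$$2\sum_i\phi_i^2\le\|X\|_F^2. \tag{10}$$

*An orthogonal comparison frame.* Let $k\le d/2$, and let $P$ project onto $x_1,\dots,x_k$. Take a singular value decomposition

$$PQ^\dagger P=\sum_{i\le k}\sin\chi_i\,|f_i\rangle\langle e_i|,\qquad\chi_i\in[0,\tfrac\pi2],$$

where $(e_i)$ and $(f_i)$ are orthonormal bases of the range of $P$. Then $Q^\dagger e_i=\sin\chi_i\,f_i+\cos\chi_i\,t_i$ for orthonormal vectors $t_i$ in the range of $P^\perp$. Put $T=\sum_i|t_i\rangle\langle e_i|$ and $Z=Q^\dagger P-T$. Since $2-2\cos\chi\le2\sin^2\chi$,

$$Z^\dagger Z\le2PQPQ^\dagger P. \tag{11}$$

*Statement 1 for $r=o(d)$.* Take $k=r$. The distance in $\mathcal M$ from $P$ to $T$ is $\pi\sqrt{r/2}$. The lower bound is (10), and rotations by $\pi/2$ in the planes $(e_i,t_i)$ attain it. Rotations by $\chi_i$ in the mutually orthogonal planes $(t_i,f_i)$ carry $T$ to $Q^\dagger P$. Hence

$$\big|\Delta_\alpha-\pi\sqrt{r/2}\big|\le\Big(2\sum_i\chi_i^2\Big)^{1/2}\le\frac\pi{\sqrt2}\|PQP\|_F .$$

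By (9), $\mathbb E\|PQP\|_F^2=r^2/d=o(r)$, which proves the claim.

*Statement 2.* Put $\rho_k=P\rho$, so that $\|\rho-\rho_k\|_F\le k^{-1/2}$. For $W=e^{-iX}$ with $\|X\|_F\le s$, the Cauchy–Schwarz inequality gives

$$\big|\operatorname{Tr}(\rho QW)-\operatorname{Tr}(\rho_kT^\dagger W)\big|\le\|Z\rho_k^{1/2}\|_F+|\operatorname{Tr}((\rho-\rho_k)Q)|+\frac s{\sqrt k}.$$

The singular values of $P^\perp WP$ on the range of $P$ are the sines of the principal angles in (10). Ordering these angles decreasingly, von Neumann's trace inequality yields

$$|\operatorname{Tr}(\rho_kT^\dagger W)|\le\sum_{i\le k}c_i\sin\phi_i .$$

Conversely, rotations by arbitrary angles $\phi_i\in[0,\frac\pi2]$ in the planes $(x_i,Tx_i)$ attain the right side, with $\|X\|_F^2=2\sum_i\phi_i^2$.

The maximum of $|\operatorname{Tr}(\rho_kT^\dagger W)|$ is thus $\Gamma_c(s)$ with its sum restricted to $i\le k$. This restriction changes $\Gamma_c(s)$ by at most $s/\sqrt k$. Using (9) and (11), we obtain

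$$\mathbb E\sup_{s\le\kappa R}|a(s)-\Gamma_c(s)|\le\frac{2\kappa R}{\sqrt k}+\sqrt{\frac{2k}d}+\frac1{\sqrt d}.$$

Since $\kappa R=o(\sqrt d)$, we can choose $k=o(d)$ with $\kappa R=o(\sqrt k)$. The right side then tends to zero.

*Statement 1 for $r=d$.* Let $\omega_1,\dots,\omega_d\in(-\pi,\pi]$ be the eigenphases of $Q$. Their empirical distribution converges weakly, in probability, to the uniform distribution [21]. Averages over the translates of a fixed Lipschitz function on the circle then converge uniformly in the translation. Taking principal logarithms gives

$$\frac{\Delta_\alpha^2}d=\min_\varphi\frac1d\sum_j\operatorname{dist}(\omega_j-\varphi,2\pi\mathbb Z)^2\longrightarrow\frac{\pi^2}3 ,$$

which is the familiar typical distance on the unitary group.

*Statement 3.* The unitary family $Qe^{-itX}$ has analytic eigenphases and orthonormal eigenvectors $v_j(t)$ [22, Chapter II]. The phase velocities are $-\langle v_j|X|v_j\rangle$, so their Euclidean norm is at most $\|X\|_F$. Conversely, any shift of the phases is realized by an $X$ of the same norm that commutes with $Q$. For $\rho=I/d$, therefore,

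$$a(s)=\max_{\varphi,\ \|x\|_2\le s}\ \frac1d\sum_j\cos(\omega_j-\varphi-x_j).$$

Consider the Lipschitz periodic function

$$m_\lambda(\omega)=\max_y\Big[\lambda\cos y-\tfrac12(\omega-y)^2\Big].$$

For $\omega\in(0,\pi)$, the maximum is attained in $[0,\pi]$, because folding $y$ into this interval preserves its cosine and does not increase its distance from $\omega$. On this interval, $y+\lambda\sin y$ is concave with endpoint values $0$ and $\pi$. It thus crosses the level $\omega$ exactly once, and the maximizer is $y_\lambda(\omega)$.

As $\lambda$ increases, $y_\lambda(\omega)$ decreases continuously and strictly from $\omega$ to $0$. Each $\sigma\in(0,\pi/\sqrt3)$ therefore corresponds to exactly one $\lambda$. For this $\lambda$, the mean of $m_\lambda$ over the circle is $\lambda A(\sigma)-\sigma^2/2$. Consequently,

$$\lambda\,a(\sigma\sqrt d)\le\max_\varphi\frac1d\sum_jm_\lambda(\omega_j-\varphi)+\frac{\sigma^2}2\longrightarrow\lambda A(\sigma).$$

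For the lower bound, extend $y_\lambda$ as an odd function, and take $\varphi=0$ and $x_j=\omega_j-y_\lambda(\omega_j)$. Then $\|x\|_2^2/d\to\sigma^2$, and the objective tends to $A(\sigma)$. Since $\sigma\mapsto a(\sigma\sqrt d)$ is 1-Lipschitz, we conclude that $a(\kappa R)\to A(\sigma)$.

For $\lambda\le1$, the substitution $d\omega=(1+\lambda\cos y)\,dy$ covers all of $[0,\pi]$. It gives $A=\lambda/2$ and $\sigma^2=\lambda^2/2$, and hence $A^2=\sigma^2/2$. ∎

## Appendix E: Mixing of the $CR_X$-Entanglement Ansatz

*Proof of Lemma 2.* A layer contains $2n$ generators with $\|h\|_F^2=d/4$ and $n-1$ generators with $\|h\|_F^2=d/8$. This gives the formula for $\kappa$.

On operators over two copies of $\mathcal H_X$, with the Hilbert–Schmidt inner product, define

$$\Pi_j(A)=\mathbb E\;g_j^{\otimes2}A\,(g_j^\dagger)^{\otimes2}.$$

This is an average over a compact group and hence an orthogonal projector. Let $\Pi^{(i)}$ be the corresponding Haar average on qubits $i$ and $i+1$, and let $\Pi_H$ be the Haar average on all qubits. We have $\Pi_j\Pi_H=\Pi_H\Pi_j=\Pi_H$. We use two published results.

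- **Gap of local random circuits** [23]. There is a constant $c_0>0$, independent of $n$, such that $\sum_{i=1}^{n-1}(1-\Pi^{(i)})\ge c_0(1-\Pi_H)$.
- **Detectability lemma** [24]. Suppose that each projector in a finite family $(\Pi_j)$ commutes with all but at most $g$ of the others, and that $\sum_j(1-\Pi_j)\ge\gamma$ on the orthogonal complement of their common range. On this complement, their product in any order has norm at most $(1+\gamma/g^2)^{-1/2}$.

The five gates of a layer that are supported on the pair $(i,i+1)$ generate $\mathfrak{su}(4)$. The sum of their five operators $1-\Pi_j$ therefore has the same kernel as $1-\Pi^{(i)}$. These operators act on a factor of fixed dimension, so the sum is at least $c_1(1-\Pi^{(i)})$ for a universal $c_1>0$. Each gate belongs to at most two pairs. Thus

$$\sum_{j\in\text{layer}}(1-\Pi_j)\ge\tfrac12c_0c_1\,(1-\Pi_H).$$

Each gate overlaps at most six others in its layer. By the detectability lemma, one layer contracts the complement of the range of $\Pi_H$ by a factor $e^{-c_2}$, for a universal $c_2>0$.

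A block of $\tau=(k+1)(3n-1)$ consecutive gates contains $k$ complete layers, and its remaining gates act as contractions. The left side of (2) is therefore at most

$$e^{-c_2k}\,\|h_j\|_F^2\,\|G\|_F^2\le e^{-c_2k}\,d\,\|G\|_1^2 .$$

Taking $k=\lceil\ln(dp)/c_2\rceil$ proves the lemma. ∎
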